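# A short convergence proof for the mean-field approach to the k-cardinality assignment problem

Claude

*Autonomous unpublished manuscript*

The k-cardinality assignment problem seeks the cheapest way to form k disjoint agent-task pairs. Koehl and Orland associated a mean-field free energy with this problem. They showed that it tends monotonically to the optimal cost as the temperature is lowered and that, if the optimal assignment is unique, rounding the mean-field matrix recovers it below an explicit temperature. We give a short, self-contained proof of this result, with the same constants. The proof uses one algebraic identity and one elementary argument on cycles. It needs no description of the assignment polytope, no duality theorem, and no derivative with respect to temperature. It also covers the case in which k equals the size of the smaller set, where no finite saddle point exists and the mean-field state is defined as a limit. For a unique optimum, the same two tools give an exponential error bound. Finally, we show that a separate termination criterion proposed by Koehl and Orland can fail, and we correct it.

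## I. INTRODUCTION

Pairing "agents" with "tasks" at the least total cost is one of the oldest questions of combinatorial optimization (see Ref. [1] for a survey). In its k-cardinality version [2], the two sets have sizes $N_1$ and $N_2$, and exactly $k$ disjoint pairs must be chosen. Koehl and Orland [3] approached this problem through statistical physics, extending their work on the balanced case [4] (see also Ref. [5]). They maximize a concave free energy at an inverse temperature $\beta$, and then increase $\beta$. Their main result, which consists of Property 2 and Theorems 3–6 of Ref. [3], is that the free energy and the internal energy converge monotonically to the optimal cost, with errors of order $1/\beta$, and that a unique optimal assignment is recovered by rounding at a finite $\beta$. This paper is concerned with the proof of that result.

The original proof occupies Appendices D–I of Ref. [3]. It differentiates both energies along the trajectory of saddle points, identifies their zero-temperature limits, and integrates back to finite temperature. It twice invokes the theorem of Mendelsohn and Dulmage [6] and Brualdi and Lee [7], according to which a doubly substochastic matrix of total sum $k$ is a convex combination of partial permutation matrices of rank $k$. Its rounding argument goes back to Kosowsky and Yuille [8].

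The shortest earlier route that we know is the standard analysis of entropic penalties in linear programming, as presented by Weed [9] (Proposition 1 and Eq. (2) there). One compares the minimizer of the penalized cost with the true optimum, and expands that minimizer over the vertices of the feasible polytope. The comparison is brief, but to apply it here one must also know that the saddle point yields the penalized minimizer, that a polytope is the convex hull of its vertices, and that the vertices of this polytope are assignments. The combinatorial difficulty lies in the last of these facts.

Our argument uses none of the three. Our aims are to

(i) Prove the convergence and rounding result of Ref. [3], with its constants, from first principles,

(ii) Include the case $k=\min(N_1,N_2)$, in which the saddle point assumed in Ref. [3] does not exist, and

(iii) Derive from the same tools an exponential error bound for a unique optimum, and a valid termination criterion.

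Both tools have classical origins. The first writes the free energy as a cost minus a cross entropy. It is a form of the maximum entropy identity for independent binary variables (compare Theorem 3.3 of Barvinok and Hartigan [10] and the remark that follows it). The second is the cycle decomposition of network flow theory [11,12]. Cycle arguments are also familiar from proofs of the Birkhoff–von Neumann theorem, and Gamarnik, Shah, and Wei [13] used the cycles around an optimal flow to analyze belief propagation. We prove both tools in full. Our contribution is to show that, applied directly to the mean-field state, they are sufficient.

Section II sets up the problem and states the two tools. Section III contains the main theorem, Sec. IV discusses termination, and Sec. V concludes. The complete proof in the setting of Ref. [3] consists of Sec. II B and the three short Appendices A–C. Appendices D and E prove additional results.

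## II. THE k-CARDINALITY ASSIGNMENT PROBLEM AT FINITE TEMPERATURE

### A. Assignments as flows

Let $S_1$ and $S_2$ be sets of sizes $N_1$ and $N_2$, let $C$ be any real $N_1\times N_2$ matrix, and let $k$ be an integer with $1\leqslant k\leqslant\min(N_1,N_2)$. We leave aside the trivial case $N_1=N_2=1$, so that there are at least two assignments.

We use the usual network with a source $s$, a sink $t$, and arcs $s\to i$, $i\to j$, and $j\to t$ for all $i\in S_1$ and $j\in S_2$. It has $m=N_1N_2+N_1+N_2$ arcs, which we index by $a$. A *flow* is a vector $z\in[0,1]^m$ such that

$$
\sum_j z_{ij}=z_{si}\quad\forall i,\qquad \sum_i z_{ij}=z_{jt}\quad\forall j,\qquad \sum_{i,j}z_{ij}=k. \tag{1}
$$

Equivalently, the net outflow of $z$ is $k$ at $s$, $-k$ at $t$, and zero at every other node. Its cost is

$$
U(z)=\sum_{i,j}C(i,j)\,z_{ij}.
$$

An *assignment* is a flow whose components are all 0 or 1. In the notation of Ref. [3], $z_{ij}=G(i,j)$, while $z_{si}=n_1(i)$ and $z_{jt}=n_2(j)$ indicate which points are assigned.

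We fix an optimal assignment $g$ and set

$$
U^*=U(g),\qquad \Delta=\min_{g'\neq g}U(g')-U^*,\qquad A=m\ln 2,
$$

where the minimum runs over assignments. Thus $\Delta\geqslant0$, and $\Delta>0$ exactly when the optimum is unique. The constant $A$ is the constant $A(N_1,N_2)$ of Ref. [3].

### B. The free energy and its saddle point

Given $\beta>0$ and real multipliers $\theta=(\boldsymbol\lambda,\boldsymbol\mu,x)$, we give each arc an energy level,

$$
y_{ij}=C(i,j)+\lambda(i)+\mu(j)+x,\qquad y_{si}=-\lambda(i),\qquad y_{jt}=-\mu(j),
$$

and an occupation $q_a=h(\beta y_a)$, where $h(v)=1/(1+e^v)$. The effective free energy of Ref. [3], written with real multipliers, is

$$
F_\beta(\theta)=-kx+\sum_a\varphi_\beta(y_a),\qquad \varphi_\beta(v)=-\frac1\beta\ln\left(1+e^{-\beta v}\right). \tag{2}
$$

We have $\varphi_\beta''<0$, and the affine map $\theta\mapsto y$ is injective. The Hessian of $F_\beta$ is therefore negative definite, which is Theorem 1 of Ref. [3]. A critical point, called a saddle point in this context, is thus the unique maximum.

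Since $\varphi_\beta'(y_a)=q_a$, the derivatives of $F_\beta$ with respect to $\lambda(i)$, $\mu(j)$, and $x$ are

$$
\sum_j q_{ij}-q_{si},\qquad \sum_i q_{ij}-q_{jt},\qquad \sum_{i,j}q_{ij}-k. \tag{3}
$$

Hence $\theta$ is a saddle point exactly when $q$ is a flow. We call this flow the *mean-field state* and denote it by $p$. Its components $p_{ij}$ form the mean-field matrix $\overline G_\beta$ of Ref. [3].

We also need the cross entropy

$$
H(z,q)=-\sum_a\left[z_a\ln q_a+(1-z_a)\ln(1-q_a)\right]\geqslant0,
$$

in which terms with a zero coefficient are omitted. The mean-field free energy, internal energy, and entropy are

$$
F_\beta^{\rm MF}=\sup_\theta F_\beta(\theta),\qquad U_\beta^{\rm MF}=U(p),\qquad S_\beta^{\rm MF}=H(p,p).
$$

### C. Two elementary properties

The first property allows us to evaluate the free energy with any flow we choose.

*Property 1.* For every $\beta>0$, every $\theta$, and every flow $z$,

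$$
y\cdot z=U(z)+kx, \tag{4}
$$

and consequently

$$
F_\beta(\theta)=U(z)-\frac1\beta H(z,q). \tag{5}
$$

*Proof.* See Appendix A. ■

At a saddle point, the choice $z=q=p$ gives at once

$$
F_\beta^{\rm MF}=U_\beta^{\rm MF}-\frac1\beta S_\beta^{\rm MF}. \tag{6}
$$

The second property describes how a flow can differ from $g$.

*Property 2.* For every flow $z$, there are assignments $g^1,\dots,g^R$ different from $g$, with $0\leqslant R\leqslant m$, and weights $w_r>0$ such that

$$
z-g=\sum_{r=1}^R w_r\,(g^r-g). \tag{7}
$$

*Proof.* See Appendix B. ■

Equation (7) asks for less than a convex decomposition of $z$, because the weights may add up to more than 1. This is why its proof is short. We never have to find a whole assignment within the support of $z$. We only have to follow arcs until a node repeats.

### D. Existence of the mean-field state

The existence of the saddle point is assumed in Ref. [3]. The next property settles this question, and is not needed by a reader who makes the same assumption.

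*Property 3.* Fix $\beta>0$. If $k<\min(N_1,N_2)$, the saddle point exists. If $k=\min(N_1,N_2)$, it does not. In the latter case there is a flow $p$ such that $q(\theta_n)\to p$ for every sequence with $F_\beta(\theta_n)\to F_\beta^{\rm MF}$, and this flow satisfies Eq. (6).

*Proof.* See Appendix D. ■

When $k=\min(N_1,N_2)$, we take this limit as the mean-field state.

## III. CONVERGENCE TO THE OPTIMAL k-ASSIGNMENT

We can now state the main result of Ref. [3].

*Theorem 1.* Let $C$ be any real cost matrix and let $1\leqslant k\leqslant\min(N_1,N_2)$, with the mean-field state $p$ defined as in Sec. II.

(a) As functions of $\beta$, $F_\beta^{\rm MF}$ is nondecreasing and $U_\beta^{\rm MF}$ is nonincreasing.

(b) For every $\beta>0$, we have $0\leqslant S_\beta^{\rm MF}\leqslant A$ and

$$
U^*-\frac A\beta\leqslant F_\beta^{\rm MF}\leqslant U^*\leqslant U_\beta^{\rm MF}\leqslant U^*+\frac A\beta. \tag{8}
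$$

In particular, both energies tend to $U^*$ as $\beta\to+\infty$.

(c) If the optimal assignment is unique, then for every $\beta>0$,

$$
\max_a|p_a-g_a|\leqslant\frac{A}{\beta\Delta}. \tag{9}
$$

In particular, rounding each component of $p$ to the nearest integer gives $g$ whenever $\beta>2A/\Delta$.

*Proof.* See Appendix C. ■

Part (a) is Property 2 of Ref. [3], part (b) is Theorems 3 and 4, and part (c) contains Theorems 5 and 6. (The abstract of Ref. [3] describes the free energy as decreasing. The direction given in its Property 2, and above, is the correct one.) Equations (8) and (9) are both read off from a single chain of inequalities:

$$
U_\beta^{\rm MF}-\frac A\beta\;\leqslant\;F_\beta^{\rm MF}\;\leqslant\;U^*\;\leqslant\;U_\beta^{\rm MF}-\Delta\max_a|p_a-g_a|. \tag{10}
$$

Its three links come from Property 1 with $z=p$, Property 1 with $z=g$, and Property 2 with $z=p$.

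The cycles behind Property 2 have at most $2k+4$ arcs. This observation gives a stronger estimate at low temperature.

*Theorem 2.* If the optimal assignment is unique, then for every $\beta>0$,

$$
\max_a|p_a-g_a|\leqslant\frac{m}{1+e^{\beta\Delta/(2k+4)}}. \tag{11}
$$

In particular, rounding $p$ gives $g$ whenever $\beta\geqslant(2k+4)\ln(2m)/\Delta$.

*Proof.* See Appendix E. ■

For $N_1=N_2=N$, this threshold is of order $k\ln N/\Delta$, while that of Theorem 1 is of order $N^2/\Delta$. Exponential convergence is known for the Shannon entropy penalty [14,15], with explicit constants due to Weed [9]. Theorem 2 is the analog for the free energy (2).

## IV. TERMINATING THE ANNEALING

Both thresholds involve $\Delta$, which is not known in advance. For this reason, Theorem 7 of Ref. [3] offers a separate criterion: if the optimum is unique and exactly $k$ entries of $\overline G_\beta$ are at least $1/2$, then rounding $\overline G_\beta$ should give the optimum. We do not reprove this statement, because it is false in general.

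Take $N_1=N_2=3$, $k=2$, and $\beta=1$. Let $p$ be the flow determined by

$$
(p_{ij})=\frac1{50}\begin{pmatrix}26&1&1\\1&26&1\\22&21&1\end{pmatrix},
$$

so that $p_{si}$ and $p_{jt}$ are the row and column sums of this matrix. Let $\ell(v)=\ln[(1-v)/v]$ be the inverse of $h$, and define $C(i,j)=6+\ell(p_{ij})+\ell(p_{si})+\ell(p_{jt})$. To three decimals,

$$
C=\begin{pmatrix}1.787&6.473&12.402\\5.759&2.501&12.402\\0.357&1.152&10.651\end{pmatrix}.
$$

The multipliers $\lambda(i)=-\ell(p_{si})$, $\mu(j)=-\ell(p_{jt})$, and $x=-6$ give $q=p$, so $p$ is the mean-field state. Exactly two entries $p_{ij}$ are at least $1/2$. They select the pairs $(1,1)$ and $(2,2)$, at a cost of 4.288. The unique optimum, however, consists of $(2,2)$ and $(3,1)$, at a cost of 2.858. Indeed, the pairs $(1,1)$ and $(3,2)$ cost 2.939, and every remaining assignment uses an entry larger than 5.

The error lies in Lemma 1 of Ref. [3]. Adding a constant to row $i$ of $C$ changes the cost of an assignment only if $i$ is assigned, so the change is not the same for all assignments. That lemma is not used for the results collected in our Theorem 1. The criterion is repaired by rounding the indicators together with the matrix, which amounts to the usual complementary slackness test.

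*Property 4.* Let $\beta>0$ and $\theta$ be arbitrary. Round all $m$ occupations $q_a$ to the nearest integer, breaking ties in any way. If the resulting vector $\hat g$ satisfies Eq. (1), it is an optimal assignment.

*Proof.* We have $y_a\leqslant0$ where $\hat g_a=1$ and $y_a\geqslant0$ where $\hat g_a=0$. Hence $y\cdot\hat g\leqslant y\cdot g$, and Eq. (4) gives $U(\hat g)\leqslant U^*$. ■

If the optimum is unique and $\beta$ exceeds either threshold of Sec. III, this test succeeds for every $q$ close enough to $p$.

## V. CONCLUSION

The convergence theorem of Koehl and Orland follows from two elementary facts. The free energy equals the cost of any flow minus the temperature times a cross entropy, and any flow differs from an optimal assignment by a positive combination of cycles. These facts give the original bounds at each finite temperature, and the zero-temperature limit follows from the bounds. When $k=\min(N_1,N_2)$, the same conclusions hold for the limiting mean-field state. When the optimum is unique, the two facts also show that the error decays exponentially in $\beta$.

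## APPENDIX A: PROOF OF PROPERTY 1: THE FREE ENERGY AS A CROSS ENTROPY

In $y\cdot z$, the coefficients of $\lambda(i)$ and $\mu(j)$ vanish by Eq. (1), and the coefficient of $x$ is $k$. This is Eq. (4). Next, $\ln(1-q_a)=\beta\varphi_\beta(y_a)$ and $\ln q_a=\beta\varphi_\beta(y_a)-\beta y_a$. Therefore

$$
-\frac1\beta H(z,q)=\sum_a\varphi_\beta(y_a)-y\cdot z=F_\beta(\theta)-U(z).
$$

This is Eq. (5). ■

## APPENDIX B: PROOF OF PROPERTY 2: DECOMPOSITION INTO CYCLES

Reverse every arc with $g_a=1$, and put the load $|z_a-g_a|$ on each arc $a$. The vector $z-g$ has zero net outflow at every node. It is nonpositive on the reversed arcs and nonnegative on the others. In the reoriented network, the load entering each node therefore equals the load leaving it.

If some load is positive, this balance lets us follow arcs of positive load until a node repeats. We obtain a simple directed cycle $\gamma_1$. Subtract its smallest load $w_1$ from each of its arcs. The loads remain nonnegative and balanced, and at least one more of them is zero. After $R\leqslant m$ such steps no load is left, so that

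$$
|z_a-g_a|=\sum_{r:\,a\in\gamma_r}w_r. \tag{B1}
$$

Let $g^r$ be obtained from $g$ by exchanging 0 and 1 on the arcs of $\gamma_r$. This sends one unit around $\gamma_r$ and changes no net outflow, so $g^r$ is an assignment different from $g$. Multiplying Eq. (B1) by the sign $1-2g_a$ gives Eq. (7). ■

## APPENDIX C: PROOF OF THEOREM 1: BOUNDS, ROUNDING, AND MONOTONICITY

### 1. Bounds and rounding

Each of the $m$ terms of $S_\beta^{\rm MF}$ is a binary entropy and lies in $[0,\ln2]$. Thus $0\leqslant S_\beta^{\rm MF}\leqslant A$, and Eq. (6) gives the first inequality in Eq. (10).

Equation (5) with $z=g$ gives $F_\beta(\theta)\leqslant U^*$ for every $\theta$, because $H\geqslant0$. This is the second inequality.

Equation (7) with $z=p$ gives, for every arc $a$,

$$
U_\beta^{\rm MF}-U^*=\sum_r w_r\left[U(g^r)-U^*\right]\geqslant\Delta\sum_r w_r\geqslant\Delta\,|p_a-g_a|.
$$

This is the third inequality.

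Since $\Delta\geqslant0$, Eq. (10) implies Eq. (8). When $\Delta>0$, comparing its two ends gives Eq. (9), whose right side is less than $1/2$ for $\beta>2A/\Delta$. This proves (b) and (c).

### 2. Monotonicity

For fixed $v$, the quantity

$$
\varphi_\beta(v)=\min(0,v)-\frac1\beta\ln\left(1+e^{-\beta|v|}\right)
$$

increases with $\beta$. So does $F_\beta(\theta)$ for fixed $\theta$, and its supremum $F_\beta^{\rm MF}$ is therefore nondecreasing.

Let $y,p$ and $y',p'$ be the levels and states at the saddle points for $\beta$ and $\beta'$. By Eq. (4), both $y\cdot(p-p')$ and $y'\cdot(p-p')$ equal $U(p)-U(p')$. Hence

$$
(\beta-\beta')\left[U(p)-U(p')\right]=\sum_a(\beta y_a-\beta'y_a')(p_a-p_a'). \tag{C1}
$$

No term on the right is positive, because $p_a=h(\beta y_a)$, $p_a'=h(\beta'y_a')$, and $h$ is decreasing. Thus $U_\beta^{\rm MF}$ is nonincreasing.

If $k=\min(N_1,N_2)$, use instead multipliers whose occupations $q$ and $q'$ are so close to $p$ and $p'$ that $q_a-q_a'$ has the sign of $p_a-p_a'$ wherever the latter is nonzero. Equation (C1) holds for any multipliers, and again no term is positive. ■

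## APPENDIX D: PROOF OF PROPERTY 3: EXISTENCE OF THE MEAN-FIELD STATE

### 1. The case $k<\min(N_1,N_2)$

Consider the uniform flow $u_{ij}=k/(N_1N_2)$, $u_{si}=k/N_1$, $u_{jt}=k/N_2$. All its components lie in $[\eta,1-\eta]$ for some $\eta>0$. Since $q_a(1-q_a)\leqslant e^{-\beta|y_a|}$, Eq. (5) with $z=u$ gives

$$
F_\beta(\theta)\leqslant U(u)-\eta\sum_a|y_a|.
$$

The right side tends to $-\infty$ as $|\theta|\to\infty$, so $F_\beta$ attains its maximum.

### 2. The case $k=\min(N_1,N_2)$

Suppose that $k=N_1$, the case $k=N_2$ being symmetric. Every flow has $z_{si}=1$ for all $i$, whereas $q_{si}<1$. There is therefore no saddle point.

The supremum $F_\beta^{\rm MF}$ is finite, by Eq. (5) with $z=g$. As $|\varphi_\beta''|\leqslant\beta/4$, the norm of the Hessian of $F_\beta$ is bounded by a constant $K>0$. Taylor's formula for the step $\nabla F_\beta(\theta)/K$ gives

$$
F_\beta^{\rm MF}\geqslant F_\beta(\theta)+\frac{|\nabla F_\beta(\theta)|^2}{2K}.
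$$

The gradient thus tends to zero along a maximizing sequence $\theta_n$. Pass to a subsequence along which $q(\theta_n)$ converges to some $p\in[0,1]^m$. By Eq. (3), $p$ is a flow. Taking the limit in Eq. (5) with $z=p$ gives Eq. (6).

It remains to show that every maximizing sequence has this limit. For any $\theta$, Eqs. (5) and (6) give

$$
\beta\left[F_\beta^{\rm MF}-F_\beta(\theta)\right]=H(p,q)-H(p,p)=\sum_a\int_{p_a}^{q_a}\frac{v-p_a}{v(1-v)}\,dv\geqslant2\sum_a(q_a-p_a)^2.
$$

The last step, which is Pinsker's inequality, uses only $v(1-v)\leqslant1/4$. Hence $q\to p$ whenever $F_\beta(\theta)\to F_\beta^{\rm MF}$. ■

## APPENDIX E: PROOF OF THEOREM 2: EXPONENTIAL CONVERGENCE

Apply Appendix B to $z=p$. In the reoriented network, a point of $S_1$ that $g$ leaves unassigned can be entered only from $s$. An unassigned point of $S_2$ can be left only toward $t$. A simple cycle therefore visits at most two unassigned points, in addition to $s$, $t$, and the $2k$ assigned points. Each $\gamma_r$ thus has at most $L=2k+4$ arcs.

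For any $\theta$, Eq. (4) gives

$$
\sum_{a\in\gamma_r}(1-2g_a)\,y_a=U(g^r)-U^*\geqslant\Delta,
$$

so some term of this sum is at least $\Delta/L$. Since $1-h(v)=h(-v)$, we have $|q_a-g_a|=h\big(\beta(1-2g_a)y_a\big)$. It follows that

$$
\min_{a\in\gamma_r}|q_a-g_a|\leqslant h(\beta\Delta/L).
$$

This holds for every $\theta$, and therefore also with $p$ in place of $q$. By Eq. (B1), $w_r\leqslant|p_a-g_a|$ for every $a\in\gamma_r$, so $w_r\leqslant h(\beta\Delta/L)$. Summing at most $m$ weights in Eq. (B1) gives Eq. (11). If $\beta\geqslant L\ln(2m)/\Delta$, its right side is at most $m/(2m+1)<1/2$. ■

---

[1] R. Burkard, M. Dell'Amico, and S. Martello, *Assignment Problems* (SIAM, Philadelphia, 2009).

[2] M. Dell'Amico and S. Martello, Discrete Appl. Math. **76**, 103 (1997).

[3] P. Koehl and H. Orland, Phys. Rev. E **110**, 014108 (2024).

[4] P. Koehl and H. Orland, Phys. Rev. E **103**, 042101 (2021).

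[5] P. Koehl and H. Orland, Algorithms **17**, 212 (2024).

[6] N. S. Mendelsohn and A. L. Dulmage, Proc. Am. Math. Soc. **9**, 253 (1958).

[7] R. A. Brualdi and G. M. Lee, Linear Algebra Appl. **19**, 33 (1978).

[8] J. Kosowsky and A. Yuille, Neural Netw. **7**, 477 (1994).

[9] J. Weed, An explicit analysis of the entropic penalty in linear programming, arXiv:1806.01879.

[10] A. Barvinok and J. Hartigan, Maximum entropy Gaussian approximation for the number of integer points and volumes of polytopes, arXiv:0903.5223.

[11] L. R. Ford and D. R. Fulkerson, *Flows in Networks* (Princeton University Press, Princeton, 1962).

[12] R. K. Ahuja, T. L. Magnanti, and J. B. Orlin, *Network Flows: Theory, Algorithms, and Applications* (Prentice Hall, Englewood Cliffs, 1993), Chap. 3.

[13] D. Gamarnik, D. Shah, and Y. Wei, Belief propagation for min-cost network flow: Convergence and correctness, arXiv:1004.1586.

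[14] R. Cominetti and J. San Martín, Math. Program. **67**, 169 (1994).

[15] M. Sharify, S. Gaubert, and L. Grigori, Solution of the optimal assignment problem by diagonal scaling algorithms, arXiv:1104.3830.
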